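\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fs}{\mathfrak s}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\Pos}{\mathrm{Pos}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\el}{el}
\DeclareMathOperator{\spn}{span}

\title{Morse index and isospectral sets of block Jacobi matrices via Springer fibres}
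\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the homotopy type of the set of real symmetric or complex Hermitian block Jacobi matrices, with positive definite off-diagonal blocks, that have a given Morse index and nullity, or a given spectrum. It is that of a variety of flags invariant under the block shift. Invertible matrices of a given index give a Schubert variety in the affine Grassmannian, and a simple spectrum gives a Springer fibre. We deduce that all these sets are connected when non-empty, and we compute their Betti numbers modulo two.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

This paper studies the sets on which the spectral invariants of a block Jacobi matrix take prescribed values. Let $\K$ be $\R$ or $\CC$, let $\beta=\dim_\R\K$, and put $m=nN$. By a block Jacobi matrix we mean an $m\times m$ matrix
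\begin{equation}\label{eq:jacobi}
\cI=\begin{pmatrix}
S_1&R_1&&\\
R_1^*&S_2&\ddots&\\
&\ddots&\ddots&R_{N-1}\\
&&R_{N-1}^*&S_N
\end{pmatrix},
\end{equation}
whose blocks are $n\times n$ matrices over $\K$, with $S_j$ self-adjoint and $R_j$ invertible.

Baranzini and Beschastnyi \cite{BB} identify the real matrices \eqref{eq:jacobi} with the quadratic forms of the discrete control problems
\begin{equation}\label{eq:lqr}
\begin{gathered}
x_{j+1}-x_j=A_jx_j+B_ju_j,\qquad x_0=x_{N+1}=0,\\
\sum_{j=0}^N\big(|u_j|^2-\langle Q_jx_j,x_j\rangle\big)\to\min,
\end{gathered}
\end{equation}
where $B_j$ and $1+A_j$ are invertible. They obtain formulas for the determinant, the Morse index and the number of eigenvalues below any threshold; see also \cite{SB} for oscillation theory in this setting. In their dictionary the control system fixes the blocks $R_j$, while the costs $Q_j$ move the blocks $S_j$ freely.

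This suggests a converse question. Suppose that two non-degenerate costs have the same Morse index. Can they be joined by a path of non-degenerate costs? What further invariants does a family of such costs have? More generally, what is the topology of the set of matrices \eqref{eq:jacobi} with prescribed eigenvalue counts at several thresholds, or with a prescribed spectrum?

Two extreme cases are classical. For $N=1$ one gets Grassmannians and flag manifolds. For $n=1$, the Jacobi matrices with positive $R_j$ and a given simple spectrum form an open cell \cite{Moser}. Much is also known about the \emph{compact} isospectral sets in which off-diagonal entries may vanish: see \cite{Tomei,MT} for tridiagonal matrices and \cite{AB} for staircase matrices. The condition $\det R_j\neq0$ removes a hypersurface from such a set, and those results do not describe the complement. Inverse spectral theory \cite{DPS,AYT} parametrizes block Jacobi matrices by matrix measures subject to a non-degeneracy condition, so it leaves a problem of the same kind. As far as we know, the homotopy type has not been determined for general $n$ and $N$.

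We answer these questions for all $n$ and $N$ by giving an explicit compact model.

\subsection{Main results}

Unless stated otherwise, we use the customary normalization.

\begin{ass}\label{ass:pos}
The blocks $R_j$ in \eqref{eq:jacobi} are self-adjoint and positive definite.
\end{ass}

Let $\cM$ be the convex set of all such matrices. A \emph{spectral condition} $\sigma$ consists of pairwise disjoint sets $I_1,\dots,I_r\subset\R$ and positive integers $d_1,\dots,d_r$ with sum $m$. Each $I_i$ is either a non-empty open interval, possibly unbounded, or a single point. In the second case we call the index $i$, and the point itself, \emph{pinned}. Counting eigenvalues with multiplicity, define
\[
\cM_\sigma=\{\cI\in\cM:\ \cI\text{ has exactly }d_i\text{ eigenvalues in }I_i,\ 1\le i\le r\}.
\]

Let $\Fl_d$ be the manifold of flags $0=F_0\subset F_1\subset\dots\subset F_r=\K^m$ with $\dim F_i/F_{i-1}=d_i$. Every $\cI\in\cM_\sigma$ has a \emph{spectral flag} $F(\cI)$, whose $i$-th space is spanned by the eigenvectors with eigenvalues in $I_1\cup\dots\cup I_i$. Consider the block shift
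\[
e(x_1,\dots,x_N)=(0,x_1,\dots,x_{N-1}),\qquad x_j\in\K^n,
\]
and the projective variety
\[
\cP_\sigma=\{F\in\Fl_d:\ eF_i\subset F_i\text{ for all }i,\ \ eF_i\subset F_{i-1}\text{ for pinned }i\}.
\]

\begin{thm}\label{thm:model}
Under Assumption~\ref{ass:pos}, $\cM_\sigma$ is homotopy equivalent to $\cP_\sigma$ for every spectral condition $\sigma$. The equivalence $\cM_\sigma\to\cP_\sigma$ can be chosen homotopic, as a map into $\Fl_d$, to the spectral flag map.
\end{thm}

If all indices are pinned, $\cM_\sigma$ is an isospectral set and $\cP_\sigma$ is a Spaltenstein variety. If moreover the spectrum is simple, $\cP_\sigma$ is the Springer fibre of a nilpotent matrix with $n$ Jordan blocks of size $N$.

To describe the homology, consider words $c:\{1,\dots,m\}\to\{1,\dots,r\}$ that use each letter $i$ exactly $d_i$ times. Call $c$ \emph{admissible} if $c(p+n)\le c(p)$ for all $p\le m-n$, with strict inequality when $c(p)$ is pinned. Put
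\begin{equation}\label{eq:w}
\begin{split}
w(c)={}&\#\{(q,p):\ 0<p-q<n,\ c(q)<c(p)\}\\
&-\#\{(q,p):\ p-q>n,\ c(q)=c(p)\text{ is pinned}\}.
\end{split}
\end{equation}

\begin{thm}\label{thm:betti}
Under Assumption~\ref{ass:pos}, $\cM_\sigma$ is non-empty if and only if $d_i\le n$ for every pinned $i$. In that case it is path connected, and
\begin{equation}\label{eq:betti}
\sum_j\dim H_j(\cM_\sigma;\mathbb Z/2)\,t^j=\sum_{c\ \mathrm{admissible}}t^{\beta w(c)}.
\end{equation}
For $\K=\CC$ the integral homology is free, with the same ranks.
\end{thm}

When only the inertia is prescribed, the blocks $R_j$ can be frozen and need not be positive.

\begin{cor}\label{cor:index}
Fix any $R_1,\dots,R_{N-1}\in GL(n,\K)$ and integers $k,l\ge0$ with $l\le n$ and $k+l\le m$. Let $\cN_{k,l}$ be the set of $(S_1,\dots,S_N)$ for which $\cI$ has $k$ negative eigenvalues and a kernel of dimension $l$. Then $\cN_{k,l}$ is non-empty, path connected and homotopy equivalent to
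\[
\{F_1\subset F_2\subset\K^m:\ \dim F_1=k,\ \dim F_2=k+l,\ eF_2\subset F_1\}.
\]
In particular, $\cN_{k,0}$ is homotopy equivalent to the variety $X_k$ of $e$-invariant subspaces of dimension $k$.
\end{cor}

So for a fixed system in \eqref{eq:lqr}, the Morse index is the only deformation invariant of a non-degenerate cost. Families of costs have more invariants. In Section~\ref{sec:app} we show that, in a range of degrees, they are given by the homotopy groups of the Lagrangian Grassmannian.

\begin{remark}
If the $R_j$ are only invertible, polar decomposition gives a unique block diagonal unitary matrix $U$ with first block $1$ such that $U^*\cI U\in\cM$. Dropping Assumption~\ref{ass:pos} therefore multiplies $\cM_\sigma$ by $O(n)^{N-1}$ or $U(n)^{N-1}$.
\end{remark}

The proofs use ideas from Springer theory. Block companion matrices form a transversal slice to conjugacy classes \cite{Arnold,MV,SS}, and Slodowy \cite{Slodowy} showed that a generic class meets such a slice in a manifold homotopy equivalent to a Springer fibre. For $\K=\CC$ and a fixed simple spectrum, Theorem~\ref{thm:model} is essentially his result combined with Lemma~\ref{lem:dictionary}. Our Lemmas~\ref{lem:flow} and~\ref{lem:incl} adapt his argument. Fixing only the Morse index is different, because eigenvalues may collide. A companion matrix can then acquire Jordan blocks, and a Jacobi matrix cannot. The main new step, Lemma~\ref{lem:key}, shows that this discrepancy does not affect the homotopy type. Matrices with real spectrum and real Springer fibres also appear, in a different comparison, in \cite{CN}.

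Section~\ref{sec:companion} relates Jacobi matrices to companion matrices. Theorem~\ref{thm:model} is proved in Section~\ref{sec:model}, and Theorem~\ref{thm:betti} and Corollary~\ref{cor:index} in Section~\ref{sec:betti}. Section~\ref{sec:app} treats homotopy groups at fixed index and the cohomology ring at fixed simple spectrum.

\section{Jacobi matrices and symmetrizers of companion matrices}
\label{sec:companion}

We will need companion matrices of every Jordan type, since they serve as local models in the next section. Let $f$ be a nilpotent operator on a $\K$-vector space $V$. Choose a Jordan basis $b_{ij}$, $1\le i\le\nu_j$, so that $fb_{ij}=b_{i+1,j}$ for $i<\nu_j$ and $fb_{\nu_jj}=0$, and declare it orthonormal. Let $V_i$ be the span of the vectors $b_{ij}$ with first index $i$. Blocks will refer to the decomposition $V=\bigoplus V_i$.

Let $\fs_f$ be the space of operators that kill $b_{ij}$ for $i<\nu_j$ and send $b_{\nu_jj}$ into $V_1\oplus\dots\oplus V_{\nu_j}$, for every $j$. Put $\cS_f=f+\fs_f$. For $f=e$ we use the standard basis. Then $\cS_e$ is the set of block companion matrices, with identities on the block subdiagonal and an arbitrary last block column.

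For $t>0$ let $\delta_t$ act on $V_i$ as $t^{-i}$, and define the \emph{dilation}
\[
t\cdot C=t\,\delta_tC\delta_t^{-1}.
\]
It multiplies the block in position $(i,j)$ by $t^{1+j-i}$. Hence it fixes $f$, preserves $\cS_f$, and satisfies, in the Frobenius norm,
\begin{equation}\label{eq:contract}
|t\cdot C-f|\le t\,|C-f|,\qquad C\in\cS_f,\quad 0<t\le1.
\end{equation}

The following transversality property goes back to Arnold \cite{Arnold}.

\begin{lemma}\label{lem:slice}
Let $\fg=\mathrm{End}(V)$. Then $\fg=\fs_f\oplus[\fg,f]$, and $\fg=\fs_f+[\fg,C]$ for every $C\in\cS_f$.
\end{lemma}

\begin{proof}
The annihilator of $[\fg,f]$ under the trace form is the centralizer of $f$. For the first claim it is thus enough to show that the trace pairs the centralizer perfectly with $\fs_f$.

An operator $X$ commuting with $f$ is determined by the vectors $Xb_{1l}=\sum x^l_{pj}b_{pj}$, which are subject only to $f^{\nu_l}Xb_{1l}=0$. So the numbers $x^l_{\nu_j-i+1,j}$ with $1\le i\le\min(\nu_j,\nu_l)$ are coordinates on the centralizer. The same triples $(i,j,l)$ index a basis of $\fs_f$, consisting of the matrix units $Y:b_{\nu_jj}\mapsto b_{il}$. Since $Xb_{il}=f^{i-1}Xb_{1l}$, we have $\tr(XY)=x^l_{\nu_j-i+1,j}$, and the pairing is perfect.

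The equality $\fg=\fs_f+[\fg,C]$ is an open condition on $C$. It holds at $f$ and is invariant under dilations, so by \eqref{eq:contract} it holds on all of $\cS_f$.
\end{proof}

For a set $A\subset\mathrm{End}(V)$ put
\[
\widehat A=\{(C,G):\ C\in A,\ G=G^*>0,\ GC=C^*G\}.
\]
Thus a point of $\widehat A$ is an operator together with an inner product that makes it self-adjoint.

We will use the following criterion three times. Let $A$ be a subspace of a topological space $X$.
\begin{itemize}
\item[$(\ast)$] Suppose that every compact $L\subset X$ admits a homotopy $h_\theta:L\to X$ such that $h_0$ is the inclusion, $h_1(L)\subset A$, and $h_\theta(L\cap A)\subset A$ for all $\theta$. Then $A\hookrightarrow X$ is a weak homotopy equivalence.
\end{itemize}
Indeed, every map $(D^j,\partial D^j)\to(X,A)$, $j\ge0$, is then homotopic through maps of pairs to a map into $A$.

\begin{lemma}\label{lem:convex}
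The space $\widehat{\cS}_f$ is homeomorphic to a non-empty convex set. If $B\subset\cS_f$ is an open ball centred at $f$, then $\widehat B$ is weakly contractible.
\end{lemma}

\begin{proof}
Let $\mathfrak p$ be the space of block upper triangular operators, and let $\mathcal U\subset\mathfrak p$ be the group of those with identity diagonal blocks. We first check that
\begin{equation}\label{eq:kostant}
\mathcal U\times\cS_f\to f+\mathfrak p,\qquad (u,C)\mapsto H=uCu^{-1},
\end{equation}
is a homeomorphism. This is a version of a lemma of Kostant \cite{Kostant}. Since $u$ fixes $V_1$ pointwise and $b_{ij}=C^{i-1}b_{1j}$, we must have
\[
ub_{ij}=H^{i-1}b_{1j}.
\]
Conversely, any $H\in f+\mathfrak p$ satisfies $H^ib_{1j}\equiv f^ib_{1j}$ modulo $V_1\oplus\dots\oplus V_i$. So the displayed formula defines an element $u\in\mathcal U$, and $H^{\nu_j}b_{1j}\in V_1\oplus\dots\oplus V_{\nu_j}$. It follows that $u^{-1}Hu\in\cS_f$, which gives a continuous inverse of \eqref{eq:kostant}.

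Every $G>0$ has a unique block Cholesky factorization $G=u^*Du$, with $u\in\mathcal U$ and $D>0$ block diagonal. Since $GC=u^*(DH)u$, we obtain a homeomorphism
\begin{equation}\label{eq:DH}
\widehat{\cS}_f\cong\{(D,H):\ D>0\text{ block diagonal},\ H\in f+\mathfrak p,\ DH=(DH)^*\}.
\end{equation}
The conditions on $H$ say exactly that $DH=Df+(Df)^*+\Sigma$, with $\Sigma$ block diagonal and self-adjoint. The pairs $(D,\Sigma)$ form a non-empty convex set.

Finally, the dilations lift to $\widehat{\cS}_f$ by $(C,G)\mapsto(t\cdot C,\delta_t^{-1}G\delta_t^{-1})$. By \eqref{eq:contract} and $(\ast)$, the inclusion $\widehat B\subset\widehat{\cS}_f$ is a weak equivalence.
\end{proof}

For $f=e$ we recover Jacobi matrices. This is the usual correspondence with matrix orthogonal polynomials \cite{DPS}. Write $\Pos_n$ for the cone of positive definite $n\times n$ matrices.

\begin{lemma}\label{lem:dictionary}
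There is a homeomorphism $\cM\times\Pos_n\to\widehat{\cS}_e$, $(\cI,D_1)\mapsto(C,G)$, such that $C=K^{-1}\cI K$. Here $K$ depends continuously on $(\cI,D_1)$ and $\det K>0$.
\end{lemma}

\begin{proof}
Put $T_1=D_1^{1/2}$, $T_{j+1}=R_jT_j$ and $T=\mathrm{diag}(T_1,\dots,T_N)$. Let $H=T^{-1}\cI T$ and $D=T^*T$. The subdiagonal blocks of $H$ are identities and $DH=T^*\cI T$, so $(D,H)$ belongs to the right side of \eqref{eq:DH}.

Conversely, given $(D,H)$, the equations $T_j^*R_j^2T_j=D_{j+1}$ determine the positive matrices $R_j$ recursively and continuously. The matrix $\cI=THT^{-1}=(T^*)^{-1}(DH)T^{-1}$ is self-adjoint. It has the blocks $R_j$ on the subdiagonal and zeros below it, so it lies in $\cM$. The two constructions are mutually inverse. Take $K=Tu$, with $u$ as in \eqref{eq:kostant}.
\end{proof}

\section{A compact model for the spectral sets}
\label{sec:model}

We now prove Theorem~\ref{thm:model}. From here on $\fg=\mathrm{End}(\K^m)$.

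Let $\cC_\sigma$ be the set of $C\in\cS_e$ that have exactly $d_i$ eigenvalues in each $I_i$, counted with algebraic multiplicity, and whose pinned eigenvalues are semisimple. Lemma~\ref{lem:dictionary} gives
\begin{equation}\label{eq:MC}
\widehat{\cC}_\sigma\cong\cM_\sigma\times\Pos_n.
\end{equation}
The projection $\pi:\widehat{\cC}_\sigma\to\cC_\sigma$ is in general neither proper nor surjective, as it misses all non-diagonalizable matrices.

\begin{lemma}\label{lem:key}
The map $\pi:\widehat{\cC}_\sigma\to\cC_\sigma$ is a weak homotopy equivalence.
\end{lemma}

\begin{proof}
We use a theorem of McCord \cite[Theorem 6]{McCord}: a continuous map $p:Y\to X$ is a weak equivalence if $X$ has a basis of open sets $U$ for which $p^{-1}(U)\to U$ is a weak equivalence. It suffices to show that each $C_0\in\cC_\sigma$ has arbitrarily small open neighbourhoods $U$ such that $U$ and $\pi^{-1}(U)$ are weakly contractible.

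Decompose $\K^m=\bigoplus V^\lambda$ into the generalized eigenspaces of $C_0$, and write $C_0=\bigoplus(\lambda+f_\lambda)$ with $f_\lambda$ nilpotent. Note that $f_\lambda=0$ for pinned $\lambda$. Choose Jordan bases and put
\[
\mathcal T=\bigoplus_\lambda(\lambda+\cS_{f_\lambda}),\qquad \mathfrak t=\bigoplus_\lambda\fs_{f_\lambda}.
\]
The commutator with $C_0$ is invertible on $\mathrm{Hom}(V^\lambda,V^\mu)$ for $\lambda\ne\mu$. Hence Lemma~\ref{lem:slice} gives $\fg=\mathfrak t\oplus[\fg,C_0]$.

Let $\mathfrak m$ be a complement to the centralizer of $C_0$. The map $(X,T)\mapsto(1+X)T(1+X)^{-1}$ from $\mathfrak m\times\mathcal T$ to $\fg$ is then a local diffeomorphism at $(0,C_0)$. Inverting it, we write every $C$ near $C_0$ as
\[
C=g(C)\,\tau(C)\,g(C)^{-1},\qquad \tau(C)\in\mathcal T,
\]
where $g$ and $\tau$ are smooth and $d_{C_0}\tau$ is the projection onto $\mathfrak t$ along $[\fg,C_0]$. By Lemma~\ref{lem:slice} we also have $\fg=\fs_e+[\fg,C_0]$, so the restriction of $\tau$ to $\cS_e$ is a submersion at $C_0$. Thus $C_0$ has arbitrarily small open neighbourhoods $W\subset\cS_e$ with coordinates
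\[
W\cong B\times\prod_\lambda B_\lambda,\qquad \tau\big(y,(T_\lambda)\big)=\bigoplus_\lambda(\lambda+T_\lambda).
\]
Here $B$ is a Euclidean ball and $B_\lambda\subset\cS_{f_\lambda}$ is an open ball centred at $f_\lambda$.

Choose disjoint discs in $\CC$ around the eigenvalues $\lambda$. If $\lambda$ lies in an open interval $I_i$, require the real points of its disc to lie in $I_i$. Take $W$ so small that the spectrum of $\lambda+T_\lambda$ stays in the disc around $\lambda$. Then a point of $W$ lies in $\cC_\sigma$ if and only if every $T_\lambda$ has real spectrum and $T_\lambda=0$ for pinned $\lambda$. Therefore
\[
U:=W\cap\cC_\sigma\cong B\times\prod_{\lambda\text{ not pinned}}\{T_\lambda\in B_\lambda:\ T_\lambda\text{ has real spectrum}\}.
\]
Dilations preserve reality of the spectrum, so $U$ is contractible by \eqref{eq:contract}.

The operator $C$ is self-adjoint for $G$ if and only if $\tau(C)$ is self-adjoint for $g(C)^*Gg(C)$. The summands of $\tau(C)$ have disjoint spectra. So an inner product makes $\tau(C)$ self-adjoint exactly when the spaces $V^\lambda$ are mutually orthogonal and each $T_\lambda$ is self-adjoint. This gives
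\[
\pi^{-1}(U)\cong B\times\prod_{\lambda\text{ not pinned}}\widehat{B}_\lambda\times\prod_{\lambda\text{ pinned}}\Pos_{\dim V^\lambda},
\]
which is weakly contractible by Lemma~\ref{lem:convex}.
\end{proof}

To compare $\cC_\sigma$ with $\cP_\sigma$, we embed both in one space. If $C$ preserves a flag $F$, write $C_i$ for the operator induced on $F_i/F_{i-1}$. Let $\cX$ be the set of pairs $(C,F)\in\cS_e\times\Fl_d$ such that $C$ preserves $F$, every $C_i$ has real spectrum, and $C_i$ is scalar for pinned $i$. This is a closed semialgebraic set. Put
\begin{align*}
\cX_\rho&=\{(C,F)\in\cX:\ |C-e|\le\rho\},\\
\cA&=\{(C,F)\in\cX:\ \text{the spectrum of }C_i\text{ lies in }I_i\text{ for all }i\}.
\end{align*}
The sets $\cX_\rho$ are compact, and $\cX_0=\{e\}\times\cP_\sigma$.

The projection $\cA\to\cC_\sigma$ is a homeomorphism. Indeed, $F_i$ must be the sum of the generalized eigenspaces of $C$ with eigenvalues in $I_1\cup\dots\cup I_i$. This sum is continuous in $C\in\cC_\sigma$, by continuity of the Riesz projections associated with the discs in the last proof.

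The dilations $t\cdot(C,F)=(t\cdot C,\delta_tF)$ preserve $\cX$ and replace each $C_i$ by an operator similar to $tC_i$. We also need to translate the $C_i$ independently of each other.

\begin{lemma}\label{lem:flow}
There are $\eta>0$ and maps $\Psi_a:\cX_2\to\cX$, defined for $a\in\R^r$ with $|a|\le\eta$ and jointly continuous in $a$ and the point, such that:
\begin{itemize}
\item[(i)] $\Psi_a(\cX_1)\subset\cX_2$, and $\Psi_a\circ\Psi_{-a}$ is the identity on $\cX_1$;
\item[(ii)] $\Psi_a$ replaces each $C_i$ by an operator similar to $C_i+a_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_a(F)$ be the operator equal to $a_i$ on $F_i\cap F_{i-1}^\perp$. By Lemma~\ref{lem:slice}, the linear map $Z\mapsto[Z,C]$ from $\fg$ to $\fg/\fs_e$ is onto for every $C\in\cS_e$. It therefore has a right inverse depending smoothly on $C$. We obtain a smooth function $Z_a(C,F)\in\fg$, linear in $a$, with $[Z_a,C]+Y_a\in\fs_e$. The equations
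\[
\dot C=[Z_a,C]+Y_a,\qquad \dot F=Z_aF
\]
define a smooth vector field on $\cS_e\times\Fl_d$, linear in $a$. Here $Z_aF$ denotes the infinitesimal action of $\fg$ on flags. Let $\Psi_a$ be the time-one map. For small $|a|$ it is defined on the compact set $\cX_2$ and changes $C$ by less than $1$. Changing the sign of $a$ reverses the flow.

Along a trajectory starting in $\cX_2$, solve $\dot g=Z_ag$ with $g(0)=1$. Then $F(t)=g(t)F(0)$ and
\[
\frac{d}{dt}\big(g^{-1}Cg\big)=g^{-1}Y_a(F(t))\,g.
\]
The right side preserves $F(0)$ and induces the scalar $a_i$ on its $i$-th quotient. Integrating, we see that $C(t)$ preserves $F(t)$ and that $C_i(t)$ is similar to $C_i(0)+ta_i$. In particular the trajectory stays in $\cX$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:incl}
The inclusions $\cX_0\subset\cX$ and $\cA\subset\cX$ are weak homotopy equivalences.
\end{lemma}

\begin{proof}
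We verify $(\ast)$ in both cases. Let $L\subset\cX$ be compact.

The compact semialgebraic pair $(\cX_1,\cX_0)$ can be triangulated \cite[Theorem 9.2.1]{BCR}. Hence some neighbourhood of $\cX_0$ in $\cX_1$ strongly deformation retracts onto $\cX_0$. By compactness it contains $\cX_\rho$ for some $\rho>0$. The dilations preserve $\cX_0$ and push $L$ into $\cX_\rho$. Following them by the retraction proves the first claim.

For the second, choose $a_i\in I_i$. For $x=(C,F)\in\cX$ put $\mu_i(x)=\tr C_i/d_i\in\R$. Choose $s_0\in(0,1]$ such that
\begin{equation}\label{eq:target}
a_i+s_0\big(\lambda-\mu_i(x)\big)\in I_i
\end{equation}
for all $x\in L$, all $i$ and all eigenvalues $\lambda$ of $C_i$. For open $I_i$ this is possible by compactness, and for pinned $i$ it is automatic since $\lambda=\mu_i(x)$. Next choose $\varepsilon>0$ such that $\varepsilon\cdot L\subset\cX_1$, $\varepsilon|a|\le\eta$, and $\varepsilon|\mu(x)|\le\eta$ on $L$. For $\theta\in[0,1]$ put
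\[
s=1-\theta+\theta s_0,\qquad b=(1-\theta)\mu(x)+\theta a,
\]
and define
\[
h_\theta(x)=\varepsilon^{-1}\cdot\Psi_{\varepsilon b}\Big(s\cdot\Psi_{-\varepsilon\mu(x)}(\varepsilon\cdot x)\Big).
\]
By Lemma~\ref{lem:flow}(i) and \eqref{eq:contract}, this is well defined and $h_0(x)=x$. By Lemma~\ref{lem:flow}(ii), $h_\theta$ replaces $C_i$ by an operator similar to
\[
s(C_i-\mu_i)+b_i=(1-\theta)\,C_i+\theta\big(a_i+s_0(C_i-\mu_i)\big).
\]
So each eigenvalue $\lambda$ of $C_i$ moves along a segment to the point \eqref{eq:target}. Thus $h_1(L)\subset\cA$. Since the sets $I_i$ are convex, we also have $h_\theta(L\cap\cA)\subset\cA$.
\end{proof}

Take $D_1=1$ in Lemma~\ref{lem:dictionary}. By \eqref{eq:MC} and Lemmas~\ref{lem:key} and~\ref{lem:incl}, the map
\[
\kappa:\cM_\sigma\to\cX,\qquad \kappa(\cI)=\big(K^{-1}\cI K,\ K^{-1}F(\cI)\big),
\]
is a weak equivalence, and so is the inclusion $\cP_\sigma\cong\cX_0\subset\cX$. These three spaces are semialgebraic, so they have the homotopy type of CW complexes. By Whitehead's theorem both maps are homotopy equivalences. Composing $\kappa$ with a homotopy inverse of the inclusion gives an equivalence $\cM_\sigma\to\cP_\sigma$.

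As a map into $\Fl_d$, this equivalence is homotopic to $\cI\mapsto K^{-1}F(\cI)$. The function $K$ is defined on the convex set $\cM$ and has positive determinant, so it is homotopic in $GL(m,\K)$ to the constant $1$. This proves Theorem~\ref{thm:model}.

\section{Proof of the formula for the Betti numbers}
\label{sec:betti}

By Theorem~\ref{thm:model}, it is enough to prove Theorem~\ref{thm:betti} for $\cP_\sigma$. Decompositions of such varieties into affine spaces are due to Spaltenstein \cite{Spaltenstein} when all indices are pinned, and to Shimomura \cite{Shimomura} when none is. We include an argument that covers mixed conditions and both fields.

Let $v_1,\dots,v_m$ be the standard basis, so that $ev_p=v_{p+n}$, with $v_p=0$ for $p>m$. Give the matrix unit $E_{pq}:v_q\mapsto v_p$ the degree $p-q$. For a word $c$ put
\[
F^c_i=\spn\{v_p:\ c(p)\le i\},\qquad \mathfrak n_c=\spn\{E_{pq}:\ p>q,\ c(p)>c(q)\}.
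\]
The Schubert cells $\Omega_c=\{(1+X)F^c:X\in\mathfrak n_c\}\cong\mathfrak n_c$ partition $\Fl_d$. When they are listed by increasing dimension, all initial unions are closed.

\begin{lemma}\label{lem:cells}
The set $\cP_\sigma\cap\Omega_c$ is homeomorphic to $\K^{w(c)}$ if $c$ is admissible, and is empty otherwise.
\end{lemma}

\begin{proof}
Let $\mathfrak i_c$ be the space of operators that preserve $F^c$ and induce zero on its pinned quotients. It is spanned by the $E_{pq}$ for which either $c(p)<c(q)$, or $c(p)=c(q)$ is not pinned. The flag $(1+X)F^c$ lies in $\cP_\sigma$ if and only if
\[
\phi(X):=(1+X)^{-1}e\,(1+X)\in\mathfrak i_c.
\]
The matrix $e$ has degree $n$, and all terms of $\phi(X)-e$ have degree greater than $n$. So it is necessary that $e\in\mathfrak i_c$, which means that $c$ is admissible.

Assume this. The remaining equations are $\phi(X)_{pq}=0$ for the pairs with $p-q>n$ and $E_{pq}\notin\mathfrak i_c$. Give the variable $X_{ab}$ the weight $a-b>0$. Then $\phi(X)_{pq}$ is a weighted homogeneous polynomial of weight $p-q-n$, with linear part $[e,X]_{pq}$.

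We claim that these linear parts are independent. Let $Y$ be a homogeneous matrix of degree greater than $n$. Since $\fs_e$ is spanned by matrix units of degree less than $n$, Lemma~\ref{lem:slice} gives $Y=[e,X]$ with $X$ homogeneous of positive degree. Write $X=X'+X''$, where $X'\in\mathfrak n_c$ and $X''$ preserves $F^c$. Then $[e,X'']\in\mathfrak i_c$, so $Y\equiv[e,X']$ modulo $\mathfrak i_c$. Thus the linear parts take arbitrary prescribed values on $\mathfrak n_c$, which proves the claim.

After a homogeneous linear change of variables, each equation therefore expresses its own variable as a polynomial in variables of smaller weight. Solving in order of increasing weight exhibits the solution set as a graph over the remaining variables. Their number is
\[
\#\{p>q:\ c(p)>c(q)\}-\#\{p-q>n:\ E_{pq}\notin\mathfrak i_c\}.
\]
This equals $w(c)$, since an admissible word has no pair with $p-q=n$ and $c(p)>c(q)$.
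\end{proof}

So $\cP_\sigma$ has a filtration by compact semialgebraic sets whose successive differences are open cells of dimensions $\beta w(c)$. For $\K=\CC$ all these dimensions are even. The exact sequences of the filtration then show that the integral homology is free, with one generator for each cell.

For $\K=\R$ the same sequences show that $\dim H_j(\cP_\sigma;\mathbb Z/2)$ is at most the number of $j$-dimensional cells. For the opposite bound we use the Smith inequality \cite[Chapter III]{Bredon}: passing to the fixed set of a semialgebraic involution of a compact semialgebraic set does not increase the sum of the Betti numbers modulo two.

Consider the $n$ commuting involutions that change the sign on one of the subspaces $\spn\{v_j,v_{j+n},v_{j+2n},\dots\}$, $1\le j\le n$. They commute with $e$, so they act on $\cP_\sigma$. If $F$ is fixed by all of them, each $F_i$ is the direct sum of its intersections with these subspaces. On each of these $e$ is a single Jordan block, so the intersections are coordinate subspaces. The common fixed points are therefore exactly the flags $F^c$ with $c$ admissible. Applying the Smith inequality $n$ times, we find that the sum of the Betti numbers is at least the number of cells. This proves \eqref{eq:betti}.

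The remaining assertions of Theorem~\ref{thm:betti} follow from \eqref{eq:betti} and the next lemma.

\begin{lemma}
Admissible words exist if and only if $d_i\le n$ for all pinned $i$. In that case exactly one of them has $w(c)=0$.
\end{lemma}

\begin{proof}
In an admissible word a pinned letter occurs at most once in each residue class modulo $n$, so the condition is necessary. If it holds, the non-increasing word is admissible and has $w=0$.

Let $c$ be any other admissible word; then $n\ge2$. Take a pair $(q,p)$ in the second set of \eqref{eq:w}. We have $p\not\equiv q$ modulo $n$, so there is a unique $p'\equiv p$ with $q<p'<q+n$. Since $p'<p$, admissibility gives $c(p')>c(p)=c(q)$. Thus $(q,p)\mapsto(q,p')$ maps the second set into the first. This map is injective, because $p$ is the only position in the class of $p'$ that carries the letter $c(q)$.

Now let $q$ be the largest position with $c(q)<c(q+1)$. The pair $(q,q+1)$ belongs to the first set. If it were the image of $(q,p)$, we would have $p-1\equiv q$ and $p-1>q$. Then $c(p-1)<c(q)=c(p)$, contradicting the choice of $q$. So the injection is not onto, and $w(c)>0$.
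\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
Put $T_1=1$, $T_{j+1}=(T_j^*R_j)^{-1}$ and $T=\mathrm{diag}(T_j)$. The matrix $T^*\cI T$ has the same inertia as $\cI$, identity off-diagonal blocks, and diagonal blocks $T_j^*S_jT_j$. So the sets $\cN_{k,l}$ for different choices of the $R_j$ are homeomorphic, by homeomorphisms that depend continuously on the $R_j$.

Let $\sigma$ consist of $(-\infty,0)$, $\{0\}$ and $(0,\infty)$ with multiplicities $k$, $l$ and $m-k-l$, omitting any set of multiplicity zero. Then $\cM_\sigma\cong\cN_{k,l}\times\Pos_n^{N-1}$, and Theorems~\ref{thm:model} and~\ref{thm:betti} apply.
\end{proof}

\section{Examples and applications}
\label{sec:app}

\subsection{Non-degenerate problems of a given Morse index}

Fix invertible blocks $R_j$ and consider $\cN_{k,0}\simeq X_k$. Use the letter $1$ for negative eigenvalues and $2$ for positive ones. An admissible word is determined by the numbers $\alpha_j\in\{0,\dots,N\}$ of letters $1$ in the residue classes $j=1,\dots,n$, and $\sum\alpha_j=k$. For $i<j$, the classes $i$ and $j$ contribute $\max(\alpha_i-\alpha_j,0)+\max(\alpha_j-\alpha_i-1,0)$ pairs to \eqref{eq:w}. Hence
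\begin{equation}\label{eq:walpha}
w(\alpha)=\sum_{i<j}\max(\alpha_i-\alpha_j,\ \alpha_j-\alpha_i-1).
\end{equation}
In particular, the sum of the Betti numbers of $\cN_{k,0}$ modulo two is the coefficient of $z^k$ in $(1+z+\dots+z^N)^n$. For $n=2$ the polynomial \eqref{eq:betti} is $1+t^\beta+\dots+t^{\beta\min(k,m-k)}$.

Let $\Lambda_n$ be the Lagrangian Grassmannian, that is, $U(n)/O(n)$ for $\K=\R$ and $U(n)$ for $\K=\CC$. The Morse index is computed by Maslov indices \cite{BB,SB}, which come from $\pi_1(\Lambda_n)$. The higher homotopy groups of $\Lambda_n$ appear as follows.

\begin{cor}
For any fixed invertible $R_j$ and $0\le k\le m$,
\[
\pi_j(\cN_{k,0})\cong\pi_{j+1}(\Lambda_n),\qquad 1\le j\le\beta\big(\min(k,m-k)+1\big)-2.
\]
\end{cor}

\begin{proof}
Put $L_0=\K[z]^n$, and identify $\K^m$ with $L_0/z^NL_0$ so that $e$ is multiplication by $z$. For $a\ge0$ let $X^{(a)}$ be the set of $\K[z]$-modules $L$ with
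\[
z^{N+a}L_0\subset L\subset z^{-a}L_0,\qquad \dim L/z^{N+a}L_0=k+na.
\]
Then $X^{(0)}=X_k$, and the direct limit $X^{(\infty)}$ is a component of the affine Grassmannian of $GL_n$ over $\K$. It is a CW complex whose cells are the orbits of the Iwahori subgroup, one through each coordinate lattice. By Quillen's theorem it is homotopy equivalent to a component of the loop space of $\Lambda_n$. For both facts see \cite{Mitchell}, and also \cite[Chapter 8]{PS} for $\K=\CC$.

The Iwahori subgroup acts on $z^{-a}L_0/z^{N+a}L_0$ by lower triangular matrices commuting with the shift. Its orbits in $X^{(a)}$ are therefore the cells of Lemma~\ref{lem:cells}, with $N+2a$ in place of $N$. Formula \eqref{eq:walpha} does not change when a constant is added to all $\alpha_j$. So the cells of $X^{(\infty)}$ are indexed by all $\alpha\in\mathbb Z^n$ with sum $k$, and have dimensions $\beta w(\alpha)$. The Schubert variety $X_k$ is the subcomplex given by $0\le\alpha_j\le N$ for all $j$.

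Each term of \eqref{eq:walpha} is non-negative and at least $|\alpha_i-\alpha_j|-1$. If some $\alpha_i\le-1$, this gives
\[
w(\alpha)\ge\sum_{j\ne i}(\alpha_j-\alpha_i-1)\ge\sum_{j\ne i}\alpha_j\ge k+1.
\]
If some $\alpha_i\ge N+1$, it gives $w(\alpha)\ge\sum_{j\ne i}(N-\alpha_j)\ge m-k+1$. So every cell outside $X_k$ has dimension at least $\beta(\min(k,m-k)+1)$. Cellular approximation and Corollary~\ref{cor:index} complete the proof.
\end{proof}

For $N=1$ this is the familiar comparison of Grassmannians with loop spaces that underlies Bott periodicity. For fixed $n$, every group $\pi_{j+1}(\Lambda_n)$ with $j\ge1$ occurs once $k$ and $nN-k$ are large enough.

\subsection{Isospectral sets}

Suppose now that Assumption~\ref{ass:pos} holds and all indices are pinned. An admissible word is determined by the set of letters in each residue class. So the sum of the Betti numbers of $\cM_\sigma$ modulo two is the number of $r\times n$ matrices of zeros and ones with row sums $d_i$ and column sums $N$.

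This set of matrices is invariant under permutations of the columns. It therefore has exactly one element if and only if every $d_i$ equals $n$, and then $\cP_\sigma$ is a point. Thus the contractibility known for $n=1$ persists exactly when every eigenvalue has multiplicity $n$.

For a simple spectrum the count is $(nN)!/(N!)^n$. For example, when $n=N=2$ the admissible words are
\[
4321,\qquad 4231,\quad 4312,\quad 3421,\qquad 3412,\quad 2413,
\]
and \eqref{eq:betti} equals $1+3t^\beta+2t^{2\beta}$.

In the Hermitian case the eigenvectors of a matrix with simple spectrum define line bundles, whose first Chern classes we denote by $y_1,\dots,y_m$. Two kinds of relations are evident. The sum of the bundles is trivial, so the elementary symmetric polynomials $\el_j(y)$ vanish. An eigenvector is determined by its first block, so each bundle is pulled back from $\CC P^{n-1}$ and $y_i^n=0$. Rationally, these classes and relations describe the whole cohomology ring.

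\begin{cor}
Let $\K=\CC$ and let $\cM_\sigma\subset\cM$ be the set of matrices with a given simple spectrum. Then
\[
H^*(\cM_\sigma;\mathbb Q)=\mathbb Q[y_1,\dots,y_m]\big/\big(\el_1(y),\dots,\el_m(y),\ y_1^n,\dots,y_m^n\big).
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:model} we may work on the Springer fibre $\cP_\sigma$, with $y_i=c_1(F_i/F_{i-1})$. We use the presentation of De Concini--Procesi and Tanisaki \cite{DP,Tanisaki}. Let $\nu'_1\ge\dots\ge\nu'_m\ge0$ be the partition conjugate to the Jordan type. The rational cohomology of the Springer fibre is generated by the $y_i$, and the ideal of relations is generated by
\[
\el_j(y_i:i\in S),\qquad S\subset\{1,\dots,m\},\quad j>|S|-\sum_{i>m-|S|}\nu'_i.
\]
In our case $\nu'$ has $N$ non-zero parts, all equal to $n$. Up to generators that vanish identically, the inequality becomes $j>(n-1)(m-|S|)$.

For $|S|=m$ we get the relations $\el_j(y)=0$. Modulo these,
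\[
\prod_{i\in S}(1+ty_i)=\prod_{i\notin S}(1+ty_i)^{-1}
\]
as power series in $t$. For $|S|=m-1$ and $j=n$ the relation therefore reads $y_i^n=0$. Conversely, if all $y_i^n$ vanish, the right side has degree at most $(n-1)(m-|S|)$ in $t$, and all the other relations follow.
\end{proof}

\end{document}
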